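# Below the Monte-Carlo Rate: The Exact Theory-to-Practice Gap on $L^q$ Approximation Spaces of Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of operators that ReLU DeepONets or neural operators with $n$ bounded weights approximate to accuracy $n^{-\alpha}$ in $L^q(\mu)$. For uniformly approximable operators, Grohs, Lanthaler and Trautner bounded the convergence rate in $L^p(\mu)$ by $1/p$. For $q<\infty$ and input measures with finite moments, we compute the optimal rate exactly. It is the minimum of three terms, lies strictly below $1/p$, and depends on the depth. For $p=q=2$ and DeepONets of depth $L\ge4$ it equals $\frac12\cdot\frac{\alpha}{\alpha+\lfloor L/2\rfloor}$, and it vanishes for unbounded depth. We also find the exact rate for bounded Lipschitz operators. Finally, we show that without the moment condition, learning can be arbitrarily slow even on the original neural operator spaces.

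## 1. Introduction

Neural networks are widely used as surrogates for maps between function spaces. Much of the supporting theory bounds the *parametric complexity*: a model with $n$ weights is shown to reach accuracy $n^{-\alpha}$. These weights must be found from $N$ evaluations of the unknown map. The *sample complexity* describes the accuracy $N^{-\beta_*}$ that can then be guaranteed.

**The Theory-to-Practice Gap.** Grohs and Voigtlaender [10] proved that on ReLU approximation spaces $\beta_*$ stays bounded as $\alpha\to\infty$; see also [1, 6]. Grohs, Lanthaler and Trautner [9] sharpened their bound and carried it over to operators. For DeepONets and neural operators they obtained $\beta_*\le1/p$ in $L^p(\mu)$, a bound in which neither $\alpha$ nor the depth appears. In the other direction, Kovachki, Lanthaler and Mhaskar [13] obtained $L^2$ rates approaching $1/2$ as $\alpha\to\infty$ for a related class; see the survey [7].

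**Approximation in the Mean.** The approximation spaces in these results are defined by *uniform* approximation, in [9] over the entire input space. Expression rates for operators, however, are often proved in $L^2(\mu)$ [14, 16]. Finite-dimensional spaces based on $L^q$ are defined in [9, 10], but only $q=\infty$ is analyzed. For linear approximation in $L^2$, weighted least squares shows that randomized sampling loses nothing in the rate [8]. We ask what is lost for networks.

With $\delta=\frac1p-\frac1q$ and an integer $\gamma$ of about half the depth, the answer is
$$\beta_*=\min\Big\{\alpha,\ \ \delta+\frac{\alpha-\delta}{1+q(\alpha+\gamma-\frac12)},\ \ \delta+\frac{\alpha}{q(\alpha+\gamma)}\Big\}.\tag{1.1}$$
The last term comes from hiding one bump from the samples, as in [9]. The middle term requires many bumps. Adding $m$ bumps one at a time, as in [10], divides their attainable height by $m$. We show that in high dimension the true cost is $\sqrt m$.

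Our contributions are the following.

- We prove (1.1) for both architectures of [9]. The hardness bound covers adaptive randomized methods, and the rate is attained with independent samples from $\mu$.
- For unbounded depth and $p=q$, we show that no algebraic rate exists, however large $\alpha$ is.
- We compute the rate under a Lipschitz constraint, the $L^q$ version of a question in [9]. For $p=q=2$ it is $\alpha/(2\alpha+1)$. This is the familiar exponent of regression with noise, although the data here are exact.
- On the uniform spaces of [9], we construct admissible measures for which the neural operator bound $1/p$ improves to $0$. The hard instances have at most 29 weights.

Several ingredients are borrowed. Amplification by alternating wide and narrow layers is from [10], and the encoders and the sign-flip argument are from [9]. The shallow approximation theorem is due to Klusowski and Barron [12]. Our capacity estimates follow [4, 18]. For $p=q=2$, the positive results are close to standard regression bounds [11, 19]. The last construction is related to the infinite VC dimension of graph neural networks [17].

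### 1.1 Overview

Section 2 constructs the bumps in finite dimension. Section 3 states the main results, Theorems 3.3 and 3.4, and proves them in Sections 3.4 and 3.5. Section 3.6 returns to the uniform spaces, and Section 4 concludes. Three technical proofs are given in the appendices.

### 1.2 Notation

We write $\sigma(z)=\max\{z,0\}$ and $\|\cdot\|_r$ for the norm of $L^r(\mu)$. Vector norms are denoted $|\cdot|_1$ and $|\cdot|_\infty$. For a matrix $A$, $|A|$ is its entrywise absolute value. The mean of a function $v$ over its domain is $\bar v$. Constants $C,c>0$ may change from line to line. They never depend on the sample size, the network size or the target.

## 2. Many bumps in finite dimension

### 2.1 ReLU networks

A **network** with $L$ layers is a map $T_L\circ\sigma\circ\dots\circ\sigma\circ T_1$ with affine $T_j$. Its **weights** are the non-zero entries of the matrices and biases. It is **admissible** if all weights lie in $[-1,1]$. We use the following consequence of [12, Theorem 2].

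**Lemma 2.1.** *Let $f\in C_c^\infty(\mathbb R^d)$ vanish near $0$. Write $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)\,d\omega$ and $V(f)=\int|\omega|_1^2|\hat f(\omega)|\,d\omega$. For every $r\in\mathbb N$ there is $g(x)=\sum_{j=1}^rc_j\sigma(w_j\cdot x-t_j)$, with $|w_j|_1=1$, $t_j\in[0,1]$ and $|c_j|\le2V(f)/r$, such that $|f-g|\le C_dV(f)/\sqrt r$ on $[0,1]^d$.*

### 2.2 The construction

Divide $[0,1]^d$ into $M^d$ open cubes $\Delta_i$ of side $1/M$ with centers $x_i$, and put
$$\vartheta_i(x)=\sigma(1-4M|x-x_i|_1).$$
This function is supported in $\Delta_i$. For $s\in\{-1,0,1\}^{M^d}$ let $\vartheta_s=\sum_is_i\vartheta_i$.

**Proposition 2.2.** *Let $\Gamma\ge2$ and $k\ge m\ge1$ be integers, and let $s$ have at most $m$ non-zero entries. Then $k^\Gamma m^{-1/2}\vartheta_s$ coincides on $\mathbb R^d$ with an admissible network that has $2\Gamma$ layers, at most $C(d,\Gamma)M^4k$ weights, and no biases outside the first layer.*

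**Outline.** A cheap periodic pattern produces all $M^d$ bumps at once. We erase the unwanted ones with a shallow selector, which need only be accurate to $1/3$. By orthogonality the selector has norm of order $\sqrt m$. Since the exponent of $M$ is independent of $d$, the factor $M^4$ becomes negligible as $d\to\infty$.

**Details.** Positive and negative bumps can be computed in parallel, so assume that $s$ is the indicator of a set $S$ with $|S|\le m$.

*The pattern.* Let
$$\Lambda(t)=\sum_{j=0}^{M-1}\sigma\big(1-4M|t-\tfrac{j+1/2}{M}|\big),\qquad P(x)=\sum_{\nu=1}^d\Lambda(x^{(\nu)})-(d-1),$$
where $x^{(\nu)}$ are the coordinates of $x$. If every $\Lambda(x^{(\nu)})$ is positive, then $x$ lies in some $\Delta_i$ and $P(x)=1-4M|x-x_i|_1$. Otherwise $P(x)\le0$ and all $\vartheta_i(x)$ vanish. Hence $\sigma(P)=\sum_i\vartheta_i\le1$.

*The selector.* Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\chi=1$ on $[-\frac14,\frac14]^d$. Put $f_0=\sum_{i\in S}\chi(\cdot-Mx_i)$ and $f=f_0(M\,\cdot)$. Scaling, the Cauchy–Schwarz inequality and disjointness of the supports give
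$$V(f)=M^2V(f_0)\le CM^2\|f_0\|_{H^{d+2}}\le CM^2\sqrt m.$$
Apply Lemma 2.1 with $r=\lceil C_1M^4k\rceil$ and $C_1=C_1(d)$ large. We obtain $g$ with $|f-g|\le\frac13$ on $[0,1]^d$ and $|c_j|\le\sqrt m/(3k)$. On the support of $\vartheta_i$ we have $2-3g\le0$ if $i\in S$, and $2-3g\ge1$ otherwise. Therefore
$$\vartheta_s=\sigma\big(\sigma(P)-\sigma(2-3g)\big)\quad\text{on }\mathbb R^d.\tag{2.1}$$

*Counting weights.* Call $c\,\sigma(w\cdot x+b)$ a *unit* if $|c|,|w|_\infty,|b|\le1$. For larger $|c|$ this function is a sum of $\lceil|c|\rceil$ units. Constants correspond to $w=0$, $b=1$.

Put $\rho=k/\sqrt m\in[1,k]$. The function $\Lambda$ consists of $3M$ ReLUs with knots in $[0,1]$ and coefficients at most $8M$ in modulus. Thus $\rho P$ is a sum of at most $CM^2k$ units. Likewise, $\rho(2-3g)$ is a sum of at most $r+2k$ units.

Layers one and two compute these two functions. Layer three forms $k$ copies of $\sigma(\rho P)-\sigma(\rho(2-3g))$, and layer four adds them after activation. By (2.1), the result is $k^2m^{-1/2}\vartheta_s\ge0$. Each further pair of layers copies this value $k$ times and adds the copies. This multiplies it by $k$ at the cost of $2k$ weights. ∎

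## 3. Exact rates for operator learning

### 3.1 Architectures and approximation spaces

Let $\mathcal X$ be a separable Banach space and $\mu$ a probability measure on it. Fix a non-decreasing $\ell:\mathbb N\to\mathbb N\cup\{\infty\}$ and put $\ell^*=\sup_n\ell(n)$. As in [9], outputs are real numbers. The symbol $\Sigma_n$ denotes either of the following two classes from that work.

**DeepONets.** Fix $\varphi_1,\varphi_2,\dots\in\mathcal X^*$ with dense span. Then $\Sigma_n$ consists of the maps $\psi\circ(\varphi_1,\dots,\varphi_{d_0})$, where $d_0\le n$ and $\psi$ is an admissible network with at most $n$ weights and $\ell(n)$ layers.

**Neural operators.** Let $\mathcal X\hookrightarrow L^\infty(D)$, where $D$ is a bounded Lipschitz domain. An averaging neural operator of depth $L$ is given by
$$v_0(x)=R(u(x),x),\qquad v_j=\sigma(W_jv_{j-1}+b_j+\bar v_{j-1}),\qquad\Psi(u)(x)=Q(v_L(x)),\tag{3.1}$$
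with two-layer networks $R,Q$. Then $\Sigma_n$ consists of those $\Psi$ with $L\le\ell(n)$ and at most $n$ weights, all in $[-1,1]$, whose outputs are constant functions.

A hidden layer in (3.1) offers two basic operations. It can write an ordinary ReLU neuron into a *fresh* channel, meaning one that is still zero. It also replaces every non-negative channel that receives no weights by its mean.

We set $\gamma(L)=\lfloor L/2\rfloor$ for DeepONets and $\gamma(L)=\lfloor(L+3)/2\rfloor$ for neural operators. For $\alpha>0$ and $q\in[1,\infty)$, the unit ball of the **approximation space** is
$$\mathbf U^{\alpha,q}=\Big\{\mathcal G\in C(\mathcal X):\ \|\mathcal G\|_q\le1,\ \ \inf_{\Psi\in\Sigma_n}\|\mathcal G-\Psi\|_q\le n^{-\alpha}\text{ for all }n\Big\}.$$
Replacing $\|\cdot\|_q$ by the supremum over $\mathcal X$ gives the ball $\mathbf U^{\alpha,\infty}$ of [9]. We write $\mathbf U^{\alpha,q}_{\rm Lip}$ for the set of 1-Lipschitz $\mathcal G\in\mathbf U^{\alpha,q}$ with $|\mathcal G|\le1$.

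The hardness results need only the hypothesis of [9].

**Assumption 3.1.** For each $d$ there are $e_1,\dots,e_d\in\mathcal X$ with bi-orthogonal $e_j^*\in\mathcal X^*$ such that $\mu$ is the law of $\xi+\sum_{j\le d}y_je_j$. Here $\xi,y_1,\dots,y_d$ are independent, $e_j^*(\xi)=0$, and each $y_j$ has a density bounded away from zero on some interval. For neural operators, $e_j^*\in L^1(D)$.

For the matching algorithms, we must prevent large inputs or large functionals from acting as large weights.

**Assumption 3.2.** All moments of $\|u\|_{\mathcal X}$ under $\mu$ are finite. For DeepONets, $\sup_j\|\varphi_j\|<\infty$, and $\sum_j\|\varphi_j\|<\infty$ if $\ell^*$ is odd. For neural operators, $C_c^\infty(D)\subset\mathcal X\hookrightarrow C(\overline D)$.

Every centered Gaussian measure with infinite-dimensional support meets both conditions on $\mu$.

### 3.2 Sample complexity

A **method with $N$ samples** draws a random seed $\omega$ and evaluates $\mathcal G$ at $\mathsf N(\omega)$ points of $\mathcal X$, where $\mathbb E\mathsf N\le N$. The points may depend on $\omega$ and on earlier values. The method returns $\mathcal A_\omega(\mathcal G)\in L^p(\mu)$, measurably in $\omega$. Put
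$$e_N(\mathbf U,L^p)=\inf_{\mathcal A}\sup_{\mathcal G\in\mathbf U}\mathbb E\|\mathcal G-\mathcal A_\omega(\mathcal G)\|_p,\qquad\beta_*(\mathbf U,L^p)=\sup\{\beta\ge0:\ e_N=O(N^{-\beta})\}.$$
Our algorithms use independent samples from $\mu$. All results therefore also hold for the non-adaptive randomized methods of [9].

### 3.3 Main results

Throughout, $p,q\in[1,\infty)$, $\alpha>0$ and $\delta=\frac1p-\frac1q$.

**Theorem 3.3 (Exact gap).** *Let Assumptions 3.1 and 3.2 hold, let $4\le\ell^*<\infty$, and put $\gamma=\gamma(\ell^*)$. If $p<q(1+\alpha/\gamma)$, then*
$$\beta_*(\mathbf U^{\alpha,q},L^p)=\min\Big\{\alpha,\ \ \delta+\frac{\alpha-\delta}{1+q(\alpha+\gamma-\frac12)},\ \ \delta+\frac{\alpha}{q(\alpha+\gamma)}\Big\}.$$
*If $p\ge q(1+\alpha/\gamma)$, no positive rate is possible.*

**Theorem 3.4 (Lipschitz operators).** *Let Assumptions 3.1 and 3.2 hold, and let $4\le\ell^*<\infty$. Then*
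$$\beta_*(\mathbf U^{\alpha,q}_{\rm Lip},L^p)=\min\Big\{\alpha,\ \frac1p\cdot\frac{\alpha q}{1+\alpha q}\Big\}.$$

In both theorems, $\beta_*=\alpha$ exactly when $\alpha\le\delta$. Using the same norm for approximation and learning gives the following.

**Corollary 3.5.** *In the setting of Theorem 3.3,*
$$\beta_*(\mathbf U^{\alpha,p},L^p)=\frac{\alpha}{p(\alpha+\gamma)+\max\{0,1-p/2\}}.$$
*If instead $\ell^*=\infty$ and Assumption 3.1 holds, then $\beta_*(\mathbf U^{\alpha,p},L^p)=0$.*

We prove the two theorems together. Let $(\eta,\kappa)=(\gamma,\frac12)$ for Theorem 3.3 and $(\eta,\kappa)=(0,0)$ for Theorem 3.4. Define
$$b(a)=\max\Big\{a,\ \frac{(1-a)/q+\kappa a}{\alpha+\eta}\Big\},\qquad\lambda=\min_{0\le a\le1}\big[\alpha b(a)+\delta(1-a)\big].\tag{3.2}$$
In the hardness proof, $N^a$ is the number of bumps and $N^{b(a)}$ is roughly the number of weights.

The function minimized in (3.2) is piecewise affine, with one corner at $a_*=1/(1+q(\alpha+\eta-\kappa))$. Evaluating it at $a=1$, $a_*$ and $0$ shows that $\lambda$ is the rate claimed in the respective theorem.

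### 3.4 Hardness

We take the encoders from [9, Propositions 3.11 and 3.19].

**Lemma 3.6.** *Under Assumption 3.1, for each $d$ there are $c>0$ and $\mathcal E:\mathcal X\to\mathbb R^d$ with $\mathcal E_\#\mu\ge c\,\mathrm{Unif}([0,1]^d)$. For DeepONets, $\mathcal E$ is an affine function of finitely many $\varphi_j$. For neural operators, $\mathcal E(u)$ is the mean of $R(u(x),x)$ for a two-layer network $R$.*

In both cases $\mathcal E$ is Lipschitz. In this subsection we fix an integer $L$ with $4\le L\le\ell^*$ and put $\gamma=\gamma(L)$. Constants may depend on $d$.

**Lemma 3.7.** *Let $k,m,s$ be as in Proposition 2.2. Then $H\vartheta_s\circ\mathcal E\in\Sigma_n$ whenever $n\ge CM^4k$ and $0\le H\le c\,k^\gamma/\sqrt m$.*

*Proof.* Enlarging $C$ ensures $\ell(n)\ge L$. Smaller values of $H$ are obtained by scaling the last layer, so it suffices to realize one constant multiple of $k^\gamma m^{-1/2}\vartheta_s\circ\mathcal E$.

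For DeepONets, take $\Gamma=\gamma$ and absorb $\mathcal E$ into the first layer. This increases the number and the size of its weights by constant factors. Dividing that layer by a constant restores admissibility. Since later layers have no biases, it also divides the output by that constant.

For neural operators, take $\Gamma=\gamma-1\ge2$. For a large constant $T$, the map $T^{-1}(R,-R,1)$ is an admissible two-layer network without output bias. Repeating its hidden neurons $k$ times gives the lifting $\frac kT(R,-R,1)$. A first hidden layer without weights turns this into the constant function
$$\tfrac kT\big(\sigma(\mathcal E(u)),\ \sigma(-\mathcal E(u)),\ 1\big).$$
Feed it to the network of Proposition 2.2, with the first layer $Ax+b$ replaced by the matrix $(A,-A,b)$. By homogeneity the output gains the factor $k/T$. Write the first $2\Gamma-2$ layers into fresh channels and use the last two as $Q$. The depth is $2\Gamma-1\le L$. ∎

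**Proposition 3.8.** *Let Assumption 3.1 hold. Let $\mathbf U$ be $\mathbf U^{\alpha,q}$ or $\mathbf U^{\alpha,q}_{\rm Lip}$, with the corresponding $\lambda$ from (3.2). For each $d$ there is $c>0$ such that $e_N(\mathbf U,L^p)\ge cN^{-\lambda-(4\alpha+1)/d}$ for all $N$.*

*Proof.* **Step 1: The cubes.** Let $M=\lceil(4N)^{1/d}\rceil$. At least half of the cubes $\Delta_i$ have $\mathcal E_\#\mu$-measure at most $2M^{-d}\le1/N$. Select $2N$ such cubes. If $s$ has exactly $m$ non-zero entries, all at selected cubes, then
$$\|\vartheta_s\circ\mathcal E\|_q\le(m/N)^{1/q},\qquad\|\vartheta_s\circ\mathcal E\|_p\ge c\,(m/N)^{1/p}.\tag{3.3}$$
The second bound follows from Lemma 3.6.

**Step 2: The targets.** Let $a$ attain the minimum in (3.2), and put $b=b(a)$. Set
$$m=\lceil N^a\rceil,\quad k=\lceil N^b\rceil,\quad n=\lceil CM^4k\rceil,\quad H=c_1M^{-4\alpha-1}N^{-\alpha b+(1-a)/q},$$
and $\mathcal G_s=H\vartheta_s\circ\mathcal E$, with $s$ as in Step 1. The definition of $b$ gives $k\ge m$ and $H\le c_1M^{-1}N^{\eta b-\kappa a}$.

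For small $c_1$, Lemma 3.7 therefore gives $\mathcal G_s\in\Sigma_n$ in both cases, and (3.3) gives $\|\mathcal G_s\|_q\le n^{-\alpha}$. We approximate $\mathcal G_s$ by $0$ for budgets below $n$, and by itself otherwise. This shows $\mathcal G_s\in\mathbf U^{\alpha,q}$. If $(\eta,\kappa)=(0,0)$, then $H\le c_1/M$, so also $\mathcal G_s\in\mathbf U^{\alpha,q}_{\rm Lip}$.

**Step 3: The error.** Draw $s$ uniformly among the vectors of Step 1. Consider a deterministic method with $N'\le2N$ samples. Each sample is determined by at most one of the $2N$ selected entries of $s$. We may thus assume that the method adaptively reads $N'$ distinct entries.

Given the entries read so far, the remaining ones are exchangeable. Reading is therefore sampling without replacement, and the number $m'$ of unread non-zero entries has mean $m(1-N'/2N)$.

Reversing the signs of all unread entries preserves both the law of $s$ and the output. By the triangle inequality and (3.3), the average error is at least
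$$cH\,\mathbb E(m'/N)^{1/p}\ \ge\ cH(m/N)^{1/p}\,\mathbb E[m'/m]\ =\ cH(m/N)^{1/p}\Big(1-\frac{N'}{2N}\Big).$$
The final bound is trivially valid for $N'>2N$. Averaging it over the seed of a randomized method gives $e_N\ge\frac c2H(m/N)^{1/p}\ge c'M^{-4\alpha-1}N^{-\lambda}$. ∎

### 3.5 A matching algorithm

Now let Assumption 3.2 hold, $\ell^*<\infty$ and $\gamma=\gamma(\ell^*)$. Put $\Sigma_n^\circ=\{\Psi\in\Sigma_n:\|\Psi\|_q\le3\}$. A *$t$-cover* of a function class on a finite set of points is a cover of radius $t$ in the maximum norm.

The first lemma is the converse of Proposition 2.2. Up to logarithms, $n$ weights can produce no more than $\min\{n,(n^\gamma/t)^2\}$ independent bumps of height $t$.

**Lemma 3.9.** *Every $\Psi\in\Sigma_n^\circ$ satisfies $|\Psi(u)|\le Cn^\gamma(1+\|u\|_{\mathcal X})$. For $B\ge1$ and $t>0$, on any $2N$ points of norm at most $B$, the class $\Sigma_n^\circ$ has a $t$-cover of log-cardinality at most*
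$$C\min\big\{n,\ 1+(Bn^\gamma/t)^2\big\}\,\log^3\big(2nNB(1+1/t)\big).$$

The second lemma is a relative deviation bound of the type used in [4]. Here $\mu_N$ is the empirical measure of $N$ independent samples from $\mu$.

**Lemma 3.10.** *Let $\mathcal H$ be a countable class of measurable functions with a $t$-cover of size at most $\mathcal N$ on any $2N$ points. For $\tau\ge8$, with probability at least $1-2\mathcal Ne^{-\tau/12}$,*
$$\mu(|h|>3t)\le8\mu_N(|h|>t)+\tau/N\qquad\text{for all }h\in\mathcal H.$$

The proofs are in Appendices A and B.

**Proposition 3.11.** *Let either $\mathbf U=\mathbf U^{\alpha,q}$, $(\eta,\kappa)=(\gamma,\frac12)$ and $p<q(1+\alpha/\gamma)$, or $\mathbf U=\{\mathcal G\in\mathbf U^{\alpha,q}:|\mathcal G|\le1\}$ and $(\eta,\kappa)=(0,0)$. Then $\beta_*(\mathbf U,L^p)\ge\lambda$.*

**Outline.** We fit models of all dyadic sizes at once and require them to be consistent with each other. The model of size $N^{b(a)}$ then controls the error outside a set of measure about $N^{a-1}$.

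**Details.** Fix a small $\varepsilon>0$, and let $N$ be so large that $B=N^\varepsilon\ge2$. We write $X\lesssim Y$ for $X\le C_\varepsilon N^{C\varepsilon}Y$, with $C$ independent of $\varepsilon$.

**Step 1: The method.** Let $\mathcal S_k$ be a countable $L^q$-dense subset of $\Sigma^\circ_{2^k}$. In the bounded case, truncate its elements to $[-1,1]$. In both cases, each $\mathcal G\in\mathbf U$ has approximants $\Psi_k\in\mathcal S_k$ with $\|\mathcal G-\Psi_k\|_q\le2\cdot2^{-k\alpha}$. By Lemma 3.9 or by the truncation,
$$\|\Psi\|_r\le C_r2^{k\eta}\qquad(\Psi\in\mathcal S_k,\ r<\infty).\tag{3.4}$$
Let $K=\lceil(1+1/\alpha)\log_2N\rceil$. On $\mathcal S_0\times\dots\times\mathcal S_K$ define
$$\mathcal J(\Phi_0,\dots,\Phi_K)=\sum_{k=0}^K2^{k\alpha}\Big(\|\mathcal G-\Phi_k\|_{L^q(\mu_N)}+\|\Phi_K-\Phi_k\|_q\Big).$$
This depends on $\mathcal G$ only through the samples. The method takes the first tuple, in a fixed enumeration, with $\mathcal J<\inf\mathcal J+1$, and returns $\Phi_K$. This choice is measurable.

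Put $Z=1+\mathcal J(\Psi_0,\dots,\Psi_K)$. Minkowski's inequality gives $(\mathbb EZ^q)^{1/q}\le1+6(K+1)$. The error $F=\mathcal G-\Phi_K$ and the differences $h_k=\Psi_k-\Phi_k$ satisfy
$$\|h_k\|_{L^q(\mu_N)}\le2Z2^{-k\alpha},\qquad\|F-h_k\|_q\le3Z2^{-k\alpha}.\tag{3.5}$$

**Step 2: Level sets of the error.** For each power of two $m=N^a\in[1,N]$ put
$$k=k(m)=\lfloor b(a)\log_2N\rfloor\le K,\qquad t_m=BN^{-\alpha b(a)}(N/m)^{1/q}.$$
We claim that on any $2N$ points of norm at most $B$, the class $\mathcal S_k-\mathcal S_k$ has a $t_m$-cover of log-cardinality at most $Cm\log^3N$.

- If $b(a)=a$, then $2^k\le m$, and Lemma 3.9 applies.
- If $b(a)>a$ and $(\eta,\kappa)=(\gamma,\frac12)$, then $t_m=BN^{\gamma b(a)}/\sqrt m$. Hence $(B2^{k\gamma}/t_m)^2\le m$, and Lemma 3.9 applies again.
- If $b(a)>a$ and $(\eta,\kappa)=(0,0)$, then $t_m=B\ge2$, and $\{0\}$ is a cover.

Apply Lemma 3.10 to these classes multiplied by the indicator of $\{\|u\|_{\mathcal X}\le B\}$, with $\tau=C'm\log^3N$ and $C'$ large. The conclusions hold for all $m$ outside an event of probability $O(e^{-\log^3N})$.

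Let $E_m=\{|F|>4t_m\}$. By (3.5), Markov's inequality and the moment assumption,
$$\mu(E_m)\le\mu(\|u\|_{\mathcal X}>B)+\mu(|F-h_k|>t_m)+8\mu_N(|h_k|>t_m)+\frac\tau N\ \lesssim\ Z^q\,\frac mN.$$
Set $E_m=\mathcal X$ for the first power of two above $N$; the same bound holds for it. The sets $E_{2m}\setminus E_m$ cover $\mathcal X\setminus E_1$. Moreover, $t_m(m/N)^{1/p}\le BN^{-\lambda}$ by (3.2). Therefore
$$\int_{\mathcal X\setminus E_1}|F|^p\,d\mu\le\sum_m(4t_m)^p\mu(E_{2m})\lesssim Z^qN^{-\lambda p}.\tag{3.6}$$

**Step 3: The set $E_1$.** Put $\bar p=\max\{p,q\}$ and $\bar\alpha=(\alpha+\eta)q/\bar p-\eta$. The hypothesis on $p$ gives $\bar\alpha>0$, and we take $\varepsilon<\bar\alpha$.

The function $F-h_k=(\mathcal G-\Psi_k)-(\Phi_K-\Phi_k)$ is a signed sum of increments $\Psi_{j+1}-\Psi_j$ and $\Phi_{j+1}-\Phi_j$ with $j\ge k$. Each has $L^q$-norm at most $4Z2^{-j\alpha}$. Interpolating with (3.4) for large $r$ bounds its $L^{\bar p}$-norm by $C_\varepsilon Z2^{-j(\bar\alpha-\varepsilon)}$. Summing gives $\|F-h_k\|_{\bar p}\lesssim Z2^{-k\bar\alpha}$. The same argument applied to the $\Psi_j$ alone gives $\|\mathcal G\|_{\bar p}\le C$.

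Take $k=k(1)$, so that $2^k$ is within a factor two of $n_0=N^{1/(q(\alpha+\eta))}$. Note that $n_0^{-\bar\alpha}=n_0^\eta N^{-1/\bar p}$. Hölder's inequality with large $r$ yields
$$\|F\mathbf 1_{E_1}\|_p\le\mu(E_1)^{\frac1p-\frac1r}\|h_k\|_r+\mu(E_1)^{\frac1p-\frac1{\bar p}}\|F-h_k\|_{\bar p}\lesssim Z^q\,n_0^\eta N^{-1/p}.\tag{3.7}$$
Here we used $Z\ge1$ and $1+q(1/p-1/\bar p)\le q$. Also, $n_0^\eta N^{-1/p}=N^{-\alpha b(0)-\delta}\le N^{-\lambda}$.

By (3.6) and (3.7), $\|F\|_p\lesssim Z^qN^{-\lambda}$ outside the exceptional event. On that event, $\|F\|_p\le C2^{K\eta}$ is polynomial in $N$, so its contribution is negligible. Hence $\mathbb E\|F\|_p\lesssim N^{-\lambda}$ uniformly in $\mathcal G$. Let $\varepsilon\to0$. ∎

*Proof of Theorems 3.3 and 3.4 and Corollary 3.5.* Combine Proposition 3.11 with Proposition 3.8 for $L=\ell^*$ and $d\to\infty$. The last term in (1.1) equals $\frac1p-\frac{\gamma}{q(\alpha+\gamma)}$. It is non-positive for $p\ge q(1+\alpha/\gamma)$, so Proposition 3.8 excludes positive rates in that range.

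The first part of the corollary is the case $\delta=0$. If $\ell^*=\infty$ and $p=q$, Proposition 3.8 applies for every $L\ge4$, and $\lambda\to0$ as $L\to\infty$. ∎

### 3.6 The uniform approximation spaces

Every $\mathcal G\in\mathbf U^{\alpha,\infty}$ is bounded by one and lies in every $\mathbf U^{\alpha,q}$. Letting $q\to\infty$ in Proposition 3.11 gives $\beta_*(\mathbf U^{\alpha,\infty},L^p)\ge\min\{\alpha,1/p\}$. For finite depth and $\alpha\ge1/p$, the bound of [9] therefore cannot be improved under Assumption 3.2.

**Remark 3.12.** For DeepONets, this conclusion does not need Assumption 3.2. At fixed depth, each sparsity pattern has pseudo-dimension $O(n\log n)$ [5], and there are at most $(Cn^2)^n$ patterns. By (A.3) below, the truncated classes have the required covers on arbitrary points. The proof then runs without the restriction to $\|u\|_{\mathcal X}\le B$.

Neural operators behave differently, although [9] gives the same bound for both architectures.

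**Theorem 3.13 (Arbitrarily slow learning).** *Consider neural operators on $\mathcal X=C([0,1])$ with $\ell^*\ge4$. For every sequence $\epsilon_N\to0$ there is a measure $\mu$ satisfying Assumption 3.1 such that, for all $\alpha>0$ and $p\in[1,\infty)$,*
$$e_N(\mathbf U^{\alpha,\infty},L^p)\ge\epsilon_N\quad\text{for infinitely many }N.$$
*In particular, $\beta_*(\mathbf U^{\alpha,\infty},L^p)=0$ occurs under the hypotheses of [9, Theorem 3.20].*

The proof is given in Appendix C. It uses the averaging step to read a long table stored in the value distribution of a large input.

## 4. Discussion and Conclusion

On uniform approximation spaces, the bound $1/p$ is final for DeepONets of finite depth with $\alpha\ge1/p$. For neural operators it is final only under a condition on the tails of $\mu$. If parametric rates are measured in $L^q$ with $q<\infty$, the rate $1/p$ is never reached. Depth lets a network build tall spikes of small norm, and this effect survives the passage to infinite dimensions. Restricting to bounded Lipschitz operators removes the dependence on depth, but the gap remains whenever $\alpha>\frac1p-\frac1q$.

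Our results identify exponents and leave subpolynomial factors open. The optimal method uses knowledge of $\mu$, and we make no claim about its computational cost. Two further problems are the exact rate for $q<\infty$ in fixed dimension, where the factor $M^4$ matters, and its analogue for function-valued outputs.

## A. Proof of Lemma 3.9

We work on the ball $\|u\|_{\mathcal X}\le B$.

**Step 1: Counting weights.** A neuron or channel that never receives a weight or bias vanishes identically. We may thus assume that all widths are at most $n$, which leaves at most $(Cn^2)^n$ sparsity patterns.

By induction over the boundedly many layers, all neuron values are at most $(Cn)^CB$ in modulus. Changing each weight by at most $\rho$ changes them by at most $(Cn)^CB\rho$. Rounding the weights gives a $t$-cover of log-cardinality $Cn\log(2nB(1+1/t))$. This proves the bound with $n$.

**Step 2: Products of matrices.** If $A$ has at most $n$ non-zero entries, all in $[0,1]$, then $|Az|_\infty\le|z|_1$ and $|Az|_1\le n|z|_\infty$. Alternating these bounds gives, for $r$ such matrices,
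$$|A_r\cdots A_1z|_\infty\le\min\{n^{\lfloor r/2\rfloor}|z|_1,\ n^{\lceil r/2\rceil}|z|_\infty\}.\tag{A.1}$$

**Step 3: Normalized classes.** We define classes of functions of $(u,x)$ bounded by one. For DeepONets, $\mathcal F_0$ is the absolutely convex hull of $1$ and the functions $\varphi_j/(B\|\varphi_j\|)$ with $j\le n$ and $\varphi_j\ne0$; the variable $x$ plays no role. For neural operators, it is the absolutely convex hull of $1$ and the coordinates of $(u(x),x)/(CB)$. Let $\mathcal F_{j+1}$ be the absolutely convex hull of $\{f,\sigma(f),\bar f:f\in\mathcal F_j\}$.

Say that a vector $v$ of functions has *size* $z\ge0$ at level $j$ if $v_i\in\mathbb R+z_i\mathcal F_j$ for all $i$. Sizes add under sums, and $Av+b$ has size $|A|z$. At level $j+1$, the mean $\bar v$ has size $z$, and $\sigma(v)$ has size $2z$.

To check the last rule, let $f\in z_i\mathcal F_j$ and $b\in\mathbb R$, and let $b'$ be $b$ truncated to $[-z_i,z_i]$. Then $\sigma(f+b)-\sigma(f+b')$ is constant, and $f+b'\in2z_i\mathcal F_j$.

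We claim that, for some $r$ depending only on $\ell^*$,
$$\Sigma_n\subset\mathbb R+CBn^\gamma\mathcal F_r.\tag{A.2}$$
For DeepONets the input has size $(B\|\varphi_j\|)_j$. Thus (A.2) follows from (A.1), using the first bound for odd $\ell^*$ and the second for even $\ell^*$.

For neural operators, fix $x_0\in D$ and define
$$w_0=R(0,x_0),\qquad w_j=\sigma(W_jw_{j-1}+b_j+\bar v_{j-1}).$$
If $u(x_0)=0$, then $w_j=v_j(x_0)$. As the output is constant, this gives $\Psi(u)=Q(w_L)$. Both sides are continuous in $u$ for the $L^1(D)$-norm. Inputs vanishing at $x_0$ are $L^1$-dense in $\mathcal X$, because $C_c^\infty(D)\subset\mathcal X$. So $\Psi(u)=Q(w_L)$ for all $u$.

Now $w_0$ has size zero. Expanding the recursion, the size of $Q(w_L)$ is a bounded sum of matrix products applied to a vector $z$ with $|z|_1\le CB$. Each product omits at least one $|W_j|$. Including the four matrices of $R$ and $Q$, it has at most $L+3$ factors. Hence (A.1) gives (A.2).

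Taking $B=1+\|u\|_{\mathcal X}$ in (A.2) yields $|\Psi(u)-\Psi(0)|\le Cn^\gamma(1+\|u\|_{\mathcal X})$. For $\Psi\in\Sigma_n^\circ$, integration against $\mu$ gives $|\Psi(0)|\le Cn^\gamma$. This proves the pointwise bound. It also shows that $\Sigma_n^\circ\subset T\mathcal F_r$ on the ball, with $T=CBn^\gamma$.

**Step 4: Shattering.** For points $u_1,\dots,u_m$ in the ball and independent uniform signs $\epsilon_i$, put
$$\mathfrak R_j=\sup_x\mathbb E\sup_{f\in\mathcal F_j}\Big|\sum_i\epsilon_if(u_i,x)\Big|.$$
The subgaussian maximal inequality gives $\mathfrak R_0\le C\sqrt{m\log 2n}$. Absolutely convex hulls and spatial means do not increase this quantity. Composition with $\sigma$ at most doubles it, by the contraction principle [15, Theorem 4.12]. Hence $\mathfrak R_{j+1}\le4\mathfrak R_j$.

Let $\mathrm{fat}(t)$ be the largest $m$ for which there are points $u_i$ and levels $c_i$ with the following property: each sign vector $\epsilon$ admits $\Psi\in\Sigma_n^\circ$ with $\epsilon_i(\Psi(u_i)-c_i)\ge t$ for all $i$. For such points, $mt\le T\mathfrak R_r$. Thus $\mathrm{fat}(t)\le C(T/t)^2\log2n$.

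By [2] (see [3, Theorem 12.8]), any class with values in $[-T,T]$ has, on any $2N$ points, a $t$-cover of log-cardinality at most
$$C\big(1+\mathrm{fat}(t/4)\big)\log^2\big(2N(1+T/t)\big).\tag{A.3}$$
This gives the remaining bound. ∎

## B. Proof of Lemma 3.10

Suppose some $h$ violates the inequality, and draw an independent second sample of size $N$. Since $N\mu(|h|>3t)>8$, Chebyshev's inequality shows that, with probability at least $\frac12$, at least $\frac N2\mu(|h|>3t)$ of the new points satisfy $|h|>3t$.

Let $g$ approximate $h$ in a $t$-cover on the $2N$ points. Let $\nu$ and $\nu'$ count the points with $|g|>2t$ in the first and second sample. Then $\nu\le N\mu_N(|h|>t)$, and so $\nu'>4\nu+\tau/2$. This implies
$$\nu+\nu'\ge\tau/2,\qquad\nu'-\nu\ge\tfrac35(\nu+\nu').\tag{B.1}$$

Now fix the points and the cover, and swap the $i$-th points of the two samples independently with probability $\frac12$. For fixed $g$, the total $\nu+\nu'$ is unchanged, and $\nu'-\nu$ is a sum of at most $\nu+\nu'$ independent signs. By Hoeffding's inequality, (B.1) has probability at most $e^{-9\tau/100}\le e^{-\tau/12}$. A union bound over the cover finishes the proof. ∎

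## C. Proof of Theorem 3.13

**Step 1: The operators.** Fix $J\ge2$, and put $\theta_j=j/(J+1)$ and $\zeta=1/(32J(J+1))$. Let $A=A(u)=\int_0^1\sigma(-u)\,dx$. For $1\le j,l\le J$ define
$$F_j(u)=\int_0^1\Big[\tfrac12\sigma(u-\theta_{j-1}A)-\sigma(u-\theta_jA)+\tfrac12\sigma(u-\theta_{j+1}A)\Big]dx,$$
$$X_{j,l}=F_j-\zeta(1+l/J)A,\qquad Y=\sigma(\zeta A/J-1),$$
$$\Psi_{j,l}=\min\{\sigma(X_{j,l})-\sigma(X_{j,l}-1),\ Y\}\in[0,1].$$

Each $\Psi_{j,l}$ is a neural operator of depth four:

- The lifting produces $\sigma(u)$ and $\sigma(-u)$, using 4 weights.
- Layer one averages $\sigma(-u)$ and copies $\sigma(u)$ to a fresh channel, using 1 weight.
- Layer two forms the three functions $\sigma(\sigma(u)-\theta A)=\sigma(u-\theta A)$, using at most 6 weights.
- Layer three averages them, using no weights.
- Layer four forms $\sigma(X_{j,l})$, $\sigma(X_{j,l}-1)$ and $Y$, using 11 weights.
- The network $Q$ computes the minimum through $\min\{y,y'\}=\sigma(y)-\sigma(y-y')$ for $y\ge0$, using 7 weights.

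All weights lie in $[-1,1]$. If $n_1\ge29$ and $\ell(n_1)\ge4$, then $n_1^{-\alpha}\Psi_{j,l}\in\mathbf U^{\alpha,\infty}$.

If $Y(u)>0$, then for fixed $j$ the numbers $X_{j,l}(u)$ are more than one apart, so at most one lies in $(0,1)$. Consequently, for every $u\in\mathcal X$,
$$\Psi_{j,l}(u)\in\{0,\min(1,Y(u))\}\quad\text{for all but at most $J$ pairs }(j,l).\tag{C.1}$$

**Step 2: The inputs.** For $z\in\{0,1\}^J$, consider the step function that equals $-4$ on $(0,\frac14)$, equals $z_j\theta_j$ on the $j$-th of $J$ equal parts of $(\frac14,\frac12)$, and vanishes elsewhere. It has $A=1$ and $F_j=4\zeta z_j$.

The functionals $A$ and $F_j$ are positively homogeneous and $L^1$-continuous. A large multiple of a good $L^1$-approximation therefore gives $w_z\in C_c((0,\frac12))$ such that
$$A(u)\ge2J/\zeta,\qquad|F_j(u)/A(u)-4\zeta z_j|<\zeta\qquad\text{whenever }\|u-w_z\|_{\mathcal X}\le1.$$
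For these $u$ we have $\Psi_{j,l}(u)=z_j$ for all $j$ and $l$.

**Step 3: The measure.** Choose an increasing sequence $N_r$ with $\epsilon_{N_r}\le4^{-r}$, and put $J_r=2^{2N_r+2}$. Draw $r\ge1$ with probability $2^{-r}$, draw $z$ uniformly from $\{0,1\}^{J_r}$, and set $\xi=w_z$.

Take $e_i\in\mathcal X$ of norm $2^{-i}$ with disjoint supports in $(\frac12,1)$. Let $y_i$ be uniform on $[0,1]$, independent of each other and of $\xi$. The law $\mu$ of $\xi+\sum_iy_ie_i$ satisfies Assumption 3.1, with $e_i^*=e_i/\int e_i^2$. For $J=J_r$ and $j\ne j'$, Step 2 gives
$$\|\Psi_{j,l}-\Psi_{j',l'}\|_p\ge\|\Psi_{j,l}-\Psi_{j',l'}\|_1\ge2^{-r-1}.\tag{C.2}$$

**Step 4: Counting.** Let $N=N_r$ and $J=J_r$. Run a deterministic method with at most $2N$ samples, allowing at each query only the two answers in (C.1). This produces a tree with fewer than $2^{2N}$ queries and at most $2^{2N}$ outputs.

By (C.1), at most $2^{2N}J$ targets $\Psi_{j,l}$ leave this tree. By (C.2), each output is at distance less than $2^{-r-2}$ from at most $J$ targets. Since $2\cdot2^{2N}J=J^2/2$, at least half of the $J^2$ targets incur error at least $2^{-r-2}$.

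A randomized method has $\mathsf N\le2N$ with probability at least $\frac12$. Hence $e_{N_r}(\mathbf U^{\alpha,\infty},L^p)\ge n_1^{-\alpha}2^{-r-4}$, which exceeds $\epsilon_{N_r}$ for large $r$. ∎
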